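# Learning loopy latent graphical models without girth or correlation decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure estimation is studied for pairwise graphical models with an unknown number of hidden nodes. Existing guarantees for large loopy hidden graphs require long cycles and correlation decay. We give a method that requires neither. It recovers the whole graph, including the edges between hidden nodes, in polynomial time from $O(\gamma^{-K}\log p)$ samples. Here $p$ is the number of observed nodes, $K$ is a constant and $\gamma$ measures how far the potentials are from a local algebraic degeneracy. The method applies to every bounded-degree graph of subexponential growth in which each hidden node has three short disjoint paths to observed nodes, and the growth condition can be replaced by a weaker local one. The alphabet size must exceed a constant that depends neither on the size of the graph nor on the strength of the potentials. Arbitrary potentials become learnable in polynomial time after a random perturbation of inverse polynomial size. Three disjoint paths are necessary for any method.

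## 1. Introduction

A latent graphical model explains the dependence among observed variables by a sparse network that also contains unobserved ones. Trees are the best understood case. A latent tree with nondegenerate edges is identifiable once every hidden node has three neighbors [10], and it can be estimated in polynomial time [11, 13, 19].

Many networks of interest have cycles. Anandkumar and Valluvan [3] showed that cycles can be allowed as long as the estimator does not see them. They require the girth to be large compared with the depth of the hidden nodes. They also require correlation decay, so that local marginals are close to those of a tree. A lattice, or a pair of topics that share two words, violates the first requirement. A strongly coupled model typically violates the second.

This raises several questions. Can hidden nodes be located when no neighborhood resembles a tree? Can it be done when distant parts of the graph influence each other strongly? Do logarithmically many samples still suffice? What replaces the condition of three neighbors? We answer these questions for generic potentials on a large fixed alphabet.

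### 1.1. Our approach and contributions

We replace tree approximations by a statistic that is exactly local. Let $A$ be a small set of observed nodes. The conditional laws of $X_A$ given the other observed variables span a subspace $\mathcal S(A)$. Generically, this subspace depends only on the part of the model between $A$ and the nearest minimum cut around it, however strong the potentials are. We call this part the *wedge* of $A$.

Our main technical result is a converse: the subspace determines the graph deep inside the wedge (Theorem 2). A wedge may contain many layers of hidden nodes and cycles of any length. We reveal its hidden nodes one neighborhood at a time, by identifying certain linear spaces in the variety of observable distributions.

Fitting wedges to estimated subspaces and merging them recovers the graph in polynomial time from $O(\log p)$ samples (Theorem 1). The potentials covered by this guarantee come uniformly close to any given potentials, and a small random perturbation gives a polynomial guarantee with high probability (Corollary 1). We also show that three disjoint paths, the factor $\log p$ and some lower bound on the alphabet size are necessary.

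The result has three limitations. It does not cover binary variables. It need not cover expanders with sparsely placed observed nodes, which [3] handles under its own assumptions. Its constants are very large, so the method as stated is not practical.

### 1.2. Related work

Apart from [3], few results recover a loopy graph among hidden nodes. Bresler, Mossel and Sly [6] recover hidden nodes that are far apart in triangle-free graphs. The methods of [5, 9] estimate a graph on the observed nodes. Moitra, Mossel and Sandon [17] learn to sample from the observed law at high temperature, and give hardness results for worst-case potentials at low temperature. Identifiability or dimension results are known for latent class models and their relatives [2], for one hidden binary node [22], and for bipartite models [15, 18]. We know of no earlier polynomial guarantee for an unknown hidden graph with unbounded components, arbitrary short cycles and arbitrary coupling strength.

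Several of our tools have precedents. Ranks of joint probability matrices are used to find splits in [14, 15]. Local subspaces like $\mathcal S(A)$ define the parent Hamiltonians of tensor networks [20]. The word "wedge", and the principle that a random network is nearly an isometry across a minimum cut, come from [16]. Our norm estimates are graph matrix bounds [1]. Working inward from the boundary is familiar from resistor networks [12]. That local identifiability with room to spare can imply global identifiability is known for secant varieties [8].

## 2. System model

### 2.1. Graphical models

Let $G=(W,E)$ be a finite simple graph and let $\mathcal X=\{1,\dots,q\}$. We consider distributions on $\mathcal X^W$ of the form
$$
P(x)\propto\Psi(x):=\prod_{u\in W}\psi_u(x_u)\prod_{uy\in E}\psi_{uy}(x_u,x_y),\tag{1}
$$
where the entries of the potentials lie in $(0,1]$. The nodes are divided into observed nodes $V$ and hidden nodes $H$, and $p=|V|$. Given $n$ independent samples of $X_V$, the goal is to find $G$ up to renaming the hidden nodes.

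We write $B_l(u)$ for the ball of radius $l$ around $u$, and $\partial D$ for the set of nodes outside $D$ with a neighbor in $D$.

**Definition 1 (Generic potentials).** The potentials are *$(R,\gamma)$-generic* if $|f(\psi)|\ge\gamma$ for every nonzero integer polynomial $f$ that has degree at most $R$, has coefficients of modulus at most $R$, and involves only entries of potentials within one ball of radius $R$.

This is a local condition. It implies that all entries are at least $\gamma$, and it places no other limit on the coupling strength.

### 2.2. Tractable graph families: graphs without long funnels

The obstacle to a local method is a large hidden region through which distant nodes can affect a neighborhood in too many ways.

**Definition 2 (Funnel).** A set $O\subset W$ is a *funnel of length $L$* at $u\in O$ if

1. $O\cap B_L(u)\subset H$;
2. $O$ contains a path from $u$ to a node at distance $L$ from $u$;
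3. $|\partial(O\setminus B_i(u))|\ge|\partial O|-2$ for all $0\le i<L$.

Thus cutting off the tip of a funnel never shrinks its boundary by much. We use the following conditions.

- **(A1) Three paths.** Degrees are at most $\Delta$, where $\Delta\geq3$. Each hidden node has three paths of length at most $\delta$ to distinct observed nodes, disjoint except at their start.
- **(A2) No long funnels.** There is no funnel of length $L$.
- **(A3) Nondegeneracy.** The potentials are $(R,\gamma)$-generic, where $\gamma\le1/2$.

Put $\lambda=\Delta^{\delta+1}$, which bounds the size of a ball of radius $\delta$. By (A1),
$$
|\partial D|\ge3\quad\text{and}\quad|D|\le\lambda|\partial D|\qquad\text{for all nonempty }D\subset H.\tag{2}
$$

**Lemma 1.** *Under (A1), condition (A2) holds in each of the following cases.*

*(a) $|B_l(u)|\le b(l)$ for all $u$ and $l$, where $\log b(l)=o(l)$. Here $L$ depends only on $\Delta$, $\delta$ and $b$.*

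*(b) Every connected set of hidden nodes has at most $L$ elements.*

*(c) Every hidden node has an observed neighbor of degree one. Here $L=4$.*

*Proof.* See Appendix A. ∎

Case (a) includes lattices in every dimension, with arbitrary bounded-range edges added.

## 3. Cuts and wedges

A *cut* for $A\subset V$ is a set of nodes that meets every path from $A$ to $V\setminus A$. It may contain observed nodes. Let $\kappa(A)$ be the minimum size of a cut, so that $\kappa(A)\le|A|$.

For a cut $Z$, let $I$ be the set of nodes reachable from $A\setminus Z$ in $G-Z$. The *inside* of $Z$ is the graph on $I\cup Z$ whose edges are those of $G$ that meet $I$. The *wedge of $A$* is the inside of a minimum cut, chosen to have the fewest nodes. We also need an abstract version.

**Definition 3 (Wedge).** A *wedge on $A$* is a finite graph $\Omega$ with two node sets $A$ and $Z$, which may overlap, satisfying the following. Put $J=\Omega\setminus(A\cup Z)$ and $\operatorname{ex}(D)=|\partial D\setminus Z|-|D\cap Z|$.

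- **(W1)** No edge joins two nodes of $Z$, and $|\partial D|\ge3$ for all nonempty $D\subset J$.
- **(W2)** $\operatorname{ex}(D)\ge1$ for all nonempty $D\subset\Omega\setminus A$.

Given potentials on $\Omega$, define a matrix and its column space by
$$
T(x_A,x_Z)=\sum_{x_J}\Psi(x),\qquad\mathcal S=\operatorname{range}T.\tag{3}
$$
The entry is zero if $x_A$ and $x_Z$ disagree on $A\cap Z$.

By (W2), $Z$ is the only set of at most $|Z|$ nodes that separates $Z$ from $A$. To see this for a separator $Y$, apply (W2) to the nodes reachable from $Z\setminus Y$ in $\Omega-Y$. Menger's theorem then gives $|Z|$ disjoint paths from $Z$ to $A$.

We will often use the following observation. Put identity matrices on the edges of $j$ disjoint paths and set all other potentials to one. Then the joint matrix of the two sets of endpoints has rank $q^j$. In particular, some maximal minor of $T$ is a nonzero polynomial in the potentials.

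**Definition 4.** A wedge *encloses* $v\in A$ if $B_{2\delta+2}(v)$ avoids $Z$, and $\operatorname{ex}(D)\ge3$ for every $D\subset\Omega\setminus A$ that meets this ball. The *view* of $v$ consists of $v$ and the edges that meet $B_{2\delta}(v)$, with their endpoints. The *signature* of an edge $e$ is
$$
\operatorname{sig}(e)=\sum_{a,a',b,b'}\frac{\psi_e(a,b)\,\psi_e(a',b')}{\psi_e(a,b')\,\psi_e(a',b)}.
$$
The signature of a node is the sum of the signatures of its edges.

Set
$$
k=\Delta^{3\delta+L+4},\qquad k'=k\Delta^{2L+4},\qquad m_0=2k(\lambda+1).
$$
Let $\mathcal S(A)$ be the subspace (3) for the wedge of $A$, and let $P_{A,A'}$ be the joint probability matrix of $X_A$ and $X_{A'}$.

**Lemma 2.** *Assume (A1) and (A2), and let $A\subset V$ have at most $k$ elements.*

*(a) The wedge of $A$ satisfies Definition 3 and has at most $m_0$ nodes.*

*(b) Every $v\in V$ is enclosed by the wedge of $A_v:=V\cap B_{3\delta+L+3}(v)$, and $|A_v|\le k$.*

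*(c) The columns of $P_{A,A'}$ lie in $\mathcal S(A)$ for all $A'\subset V\setminus A$. If (A3) holds with $R$ large enough, then for some such $A'$ with $|A'|\le k'$, the matrix $P_{A,A'}$ has $q^{\kappa(A)}$ singular values of size at least $\gamma^{c_1}$. The constants $R$ and $c_1$ depend only on $\Delta,\delta,L,q$.*

*Proof.* See Appendix A. ∎

## 4. Method and guarantees for structure estimation

### 4.1. Overview of algorithm

The algorithm knows $\Delta,\delta,L,q$ and $\gamma$. It uses a threshold $\tau$, a tolerance $\varepsilon$ and a grid of potentials. The threshold, tolerance and mesh are fixed powers of $\gamma$ up to constants, and are specified in the proof. The distance $d$ between two subspaces is the operator norm of the difference of their orthogonal projections.

**Algorithm 1 (WedgeFit).**

1. *Estimate subspaces.* For each $A\subset V$ with $|A|\le k$, find the set $A'\subset V\setminus A$ with $|A'|\le k'$ whose empirical matrix $\widehat P_{A,A'}$ has the most singular values above $\tau$. Let $\widehat{\mathcal S}(A)$ be the span of the corresponding left singular vectors.
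2. *Fit wedges.* For each $v\in V$, search over the sets $A\ni v$ of step 1, the wedges on $A$ with at most $m_0$ nodes that enclose $v$, and their $(R,\gamma/2)$-generic potentials in the grid. Take any choice with $d(\mathcal S,\widehat{\mathcal S}(A))\le\varepsilon/2$. Keep the view of $v$, regarding its nodes outside $A$ as hidden.
3. *Merge.* From the view of each $v$, take the edges that meet $B_\delta(v)$. For each hidden endpoint, compute in the view its signature and its *home*, the nearest observed node with ties broken by label. Identify hidden nodes from different views if they have the same home and their signatures differ by less than $\gamma/2$. Output the union.

### 4.2. Guarantees for the proposed method

**Theorem 1 (Structural consistency).** *For all $\Delta,\delta,L$ there is a $q_0$ with the following property. For each $q\ge q_0$ there are constants $R$ and $K$ such that, under (A1)–(A3), WedgeFit outputs $G$ with probability at least $1-\eta$ whenever*
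$$
n\ge\gamma^{-K}\log(2p/\eta).
$$
*Its running time is $O(n\gamma^{-K}p^K)$.*

Condition (A3) is mild in two senses, the first being that of smoothed analysis [21].

**Corollary 1 (Arbitrary potentials).** *Assume (A1), (A2) and $q\ge q_0$. Take any potentials with entries in $[0,1]$ and any $\sigma\in(0,1)$. Replace each entry $\psi$ by $(1-\sigma)\psi+\sigma\xi$, where the $\xi$ are independent and uniform on $[0,1]$. There is a constant $c=c(\Delta,\delta,L,q)$ such that:*

*(a) With probability at least $1-\eta$, (A3) holds with $\gamma=(\sigma\eta/(cp))^R$. The graph is then learned with time and sample size polynomial in $p/(\sigma\eta)$.*

*(b) With positive probability, (A3) holds with $\gamma=(\sigma/c)^R$. So every choice of potentials is within $\sigma$, entry by entry, of one that is learned from $\sigma^{-O(1)}\cdot O(\log p)$ samples.*

*Proof.* Each polynomial $f$ of Definition 1, viewed as a polynomial in $\xi$, has a top-degree coefficient of modulus at least $\sigma^R$. It has boundedly many variables, so the Carbery–Wright inequality [7] gives $\Pr(|f|<\gamma)=O(\gamma^{1/R}/\sigma)$. There are boundedly many polynomials per ball, and at most $(\lambda+1)p$ balls. The union bound gives (a). Each ball meets boundedly many others, so the Lovász local lemma gives (b). ∎

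**Remarks.**

1. For Ising models, the guarantee of [3] requires $\Delta\tanh\theta_{\max}<1$ and girth more than eight times the depth. Its guarantee for general alphabets has analogous conditions. Theorem 1 allows triangles at every node, and $q_0$ does not depend on $\gamma$.
2. The number of hidden nodes is not an input. It may exceed $p$, and all the hidden nodes may form one connected set.

The proof rests on the following uniqueness theorem.

**Theorem 2 (The subspace determines the view).** *Given $m_0$, let $q$ be large enough. Let $\Omega$ and $\Omega'$ be wedges on the same set $A$, each with at most $m_0$ nodes. Give them complex potentials whose entries are algebraically independent over $\mathbb Q$ within each connected component of each wedge. Suppose that $\mathcal S=\mathcal S'$ and that $\Omega$ encloses $v$.*

*Then the view of $v$ in $\Omega'$ avoids $Z'$. The two views contain the same nodes of $A$, and there is an isomorphism between them that fixes these nodes and preserves edge signatures.*

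*Proof.* See Appendices B and C. ∎

*Proof of Theorem 1.* Take $q_0$ from Theorem 2.

*Step 1: finitely many polynomials suffice.* Fix $\Omega,\Omega',v$ as in Theorem 2. Up to naming there are finitely many choices. Consider the pairs of potentials with nonzero complex entries for which $\mathcal S=\mathcal S'$ but the conclusion fails. They form a constructible set defined over $\mathbb Q$.

Write this set as a finite union of locally closed sets that are irreducible over $\mathbb Q$. By Theorem 2, the generic point of each piece satisfies a nonzero integer polynomial in the potentials of one component of one wedge. That polynomial vanishes on the whole piece. Choose $R\ge m_0$ so that Definition 1 includes all these polynomials and a nonzero maximal minor of $T$ for every connected wedge with at most $m_0$ nodes. Take $R$ large enough for Lemma 2(c) and for Step 4 as well.

*Step 2: a quantitative form.* Call a pair of $(R,\gamma/2)$-generic potentials *bad* if the conclusion of Theorem 2 fails even when edge signatures may differ by less than $\gamma/(4\Delta)$. The bad pairs form a compact set. On this set $d(\mathcal S,\mathcal S')$ is continuous, and it is positive by Step 1.

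Its minimum, taken to be 1 if the set is empty, is therefore a positive, monotone, semialgebraic function of $\gamma$. Such a function is bounded below by a power of $\gamma$ [4, Section 2.6]. Hence, for a constant $c_2$, every bad pair satisfies
$$
d(\mathcal S,\mathcal S')\ge\varepsilon:=\gamma^{c_2}.\tag{4}
$$

*Step 3: sampling and fitting.* Put $\tau=\gamma^{c_1}/2$. If $K$ is large, Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$, all matrices in step 1 of the algorithm satisfy $\|\widehat P_{A,A'}-P_{A,A'}\|\le\tau\varepsilon/4$.

By Lemma 2(c) and Weyl's inequality, $\widehat{\mathcal S}(A)$ then has dimension $q^{\kappa(A)}=\dim\mathcal S(A)$. Each of its unit vectors equals $\widehat P_{A,A'}z$ with $\|z\|\le1/\tau$. Thus $d(\widehat{\mathcal S}(A),\mathcal S(A))\le\varepsilon/4$.

Let the mesh of the grid be a sufficiently high power of $\gamma$. The wedge of $A_v$ with rounded potentials is then an admissible fit, so the search succeeds. Conversely, the subspace of any admissible fit is within $3\varepsilon/4$ of $\mathcal S(A)$. By (4), its view agrees with the view in the true wedge of $A$, and the latter avoids the cut. It is therefore the view of $v$ in $G$, and its nodes outside $A$ are hidden.

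*Step 4: merging.* A view determines the home of each hidden node within distance $\delta+1$ of $v$. It gives the signature of such a node with error less than $\gamma/4$.

For two distinct hidden nodes with the same home, the difference of their signatures is a nonzero Laurent polynomial. Clearing denominators multiplies it by a number at most one. So for large $R$, (A3) shows that its modulus is at least $\gamma$. The identifications are therefore correct. Every edge of $G$ meets $B_\delta(v)$ for some $v\in V$, so the output is $G$.

There are $O(p^{k+k'})$ pairs $(A,A')$ and $\gamma^{-O(1)}$ grid points, which gives the running time. ∎

## 5. Necessary conditions for graph estimation

**Theorem 3.**

*(a) If some hidden node lacks three disjoint paths to $V$, then for all potentials the law of $X_V$ also arises from a graph with fewer hidden nodes.*

*(b) In Theorem 1, necessarily $q_0^3\ge\Delta$.*

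*(c) Any consistent method needs $\Omega(\log p/\log q)$ samples.*

*Proof.* (a) By Menger's theorem, the node lies in a set $D\subset H$ with $|\partial D|\le2$. Summing over $x_D$ leaves a positive function of at most two variables, which is a node or edge potential.

(b) Join three observed nodes to each of $j$ hidden nodes. With nonnegative potentials, one hidden node can contribute the factor $1+t\,\mathbf 1[x_V=z]$ for any configuration $z$ and any $t\geq0$. So for $j=q^3$, the map from potentials to observed laws is a submersion at generic points. Adding a hidden node with nearly constant potentials shows that an open set of laws arises in this way from both $j=q^3$ and $j=q^3+1$.

Almost every law in this set has algebraically independent potentials on each of the two graphs. These satisfy (A3) for any $R$ and some $\gamma$. If $q^3<\Delta$, both graphs satisfy (A1) and (A2), so no method can succeed on both.

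(c) Apply Fano's inequality to the perfect matchings of $V$. There are $e^{\Omega(p\log p)}$ of them, and a sample has entropy at most $p\log q$. ∎

By Lemma 1(b), any one graph satisfies (A2) for some $L$. So three disjoint paths are exactly what consistency requires on large alphabets. The role of (A2) is to keep the constants independent of the size of the graph.

## 6. Conclusion

Short cycles and strong couplings do not prevent the hidden structure of a graphical model from being learned in polynomial time. Subspaces of conditional laws provide the locality that tree approximations provided before. It remains open to remove (A2), to treat small alphabets under stronger connectivity, and to replace the exhaustive fit by a practical procedure.

## Appendix A. Proofs of the graph lemmas

*Proof of Lemma 1.* Let $O$ be a funnel at $u$ and put $y_i=|O\cap B_i(u)|$. Then $y_i\ge i+1$ for $i\le L$.

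(a) Removing $B_i(u)$ from $O$ adds at most $y_i-y_{i-1}$ boundary nodes. It removes all boundary nodes in $B_{i-1}(u)$. By (A1), each node of $O\cap B_{i-1-\delta}(u)$ is within distance $\delta$ of one of the latter. Hence, for $\delta<i<L$,
$$
y_i-y_{i-1}\ge y_{i-1-\delta}/\lambda-2.
$$
For $i>4\lambda+\delta$ this gives $y_i\ge(1+1/(2\lambda))\,y_{i-1-\delta}$. If $L$ is large, this contradicts $y_i\le b(i)$.

(b) A funnel contains a hidden path with at least $L+1$ nodes.

(c) Removing $B_3(u)$ takes at least $y_3$ leaves out of the boundary and adds at most $y_3-y_2$ nodes. The boundary shrinks by at least $y_2\ge3$. ∎

*Proof of Lemma 2.* (a) Condition (W1) follows from (2). So does the size bound, since $|J|\le\lambda(|A|+|Z|)$.

For $D\subset\Omega\setminus A$, consider
$$
Z_D=(Z\setminus D)\cup\partial D,\qquad|Z_D|=\kappa(A)+\operatorname{ex}(D),
$$
with the boundary taken in $\Omega$. A path from $A$ that avoids $Z_D$ stays in $I\setminus D$. So $Z_D$ is a cut whose inside lies in $\Omega\setminus D$. The choice of $Z$ now gives (W2).

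For the other parts we need a consequence of (A2). For any $A\subset V$ and any $O$ disjoint from $A$, the set
$$
c(O)=\partial O\cup\big(V\setminus(A\cup O)\big)
$$
is a cut for $A$. Given a cut $Y$, let $O_Y$ be the set of nodes reachable from $V\setminus(A\cup Y)$ in $G-Y$. Then $c(O_Y)\subset Y$, with equality for a minimum cut. We claim:

> **(F)** If $|Y|\le\kappa(A)+2$, then every node of $O_Y$ is within distance $L$ of $V\setminus A$.

Indeed, at a node $u$ violating (F), the set $O_Y$ has the first two properties of a funnel. So the third fails for some $i$. The boundary changes only within $B_L(u)$, which avoids $V\setminus A$. Hence $|c(O_Y\setminus B_i(u))|\le|Y|-3<\kappa(A)$, which is impossible.

(b) Let $A=A_v$. By (F), if $|Y|\le\kappa(A)+2$, then $c(O_Y)$ avoids $B_{3\delta+2}(v)$. Taking $Y=Z$ shows that this ball lies in $I$.

Suppose that $D$ meets $B_{2\delta+2}(v)$ and $\operatorname{ex}(D)\le2$, and take $Y=Z_D$. The three paths from a node of $D\cap B_{2\delta+2}(v)$ give three nodes of $\partial D$ in $B_{3\delta+2}(v)$. Hence $|Y|\ge|c(O_Y)|+3\ge\kappa(A)+3$, a contradiction.

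(c) By the Markov property,
$$
P_{A,A'}=P_{A|Z}\operatorname{diag}(P_Z)\,P_{A'|Z}^{\mathsf T},\tag{5}
$$
and $P_{A|Z}$ is $T$ with normalized columns. This proves the first claim.

Let $A'$ consist of the nodes of $V\setminus A$ within distance $2L+3$ of $A$. We show that some minimum cut for $A'$ contains $Z$. Let $Y$ be any minimum cut for $A'$. By (F), applied to $A'$, the set $O_Y$ has no node at distance $L+1$, $L+2$ or $L+3$ from $A$. So $Y$ splits into a part $Y_1$ within distance $L+1$ of $A$ and a part $Y_2$ at distance at least $L+3$.

A path from $A$ to $V\setminus A$ either starts in $Y_1$ or leaves the near part of $O_Y$ through $Y_1$. Thus $|Y_1|\ge|Z|$. Likewise, $Y_2$ meets every path from $V\setminus(A\cup A')$ to $A'$. Therefore $Z'=Z\cup Y_2$ is a minimum cut for $A'$.

By (2), the inside of $Z'$ has bounded size. By Menger's theorem, it contains $|Z'|$ disjoint paths from $Z'$ to $A'$. Its matrix (3) is a tensor product over connected components. Each factor has bounded entries and a maximal minor that is a nonzero integer polynomial in the potentials of one bounded ball. So (A3) bounds the least singular value of $P_{A'|Z'}$ below by $\gamma^{O(1)}$. The same argument applies to $P_{A|Z}$.

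Finally, $P_{A'|Z}=P_{A'|Z'}P_{Z'|Z}$, and the columns of $P_{Z'|Z}$ are probability vectors with disjoint supports. Each entry of $P_Z$ is at least $(\gamma^{\Delta+1}/q)^{|Z|}$. The second claim now follows from (5). ∎

## Appendix B. Three properties of generic wedges

### B.1. Statement

Fix a wedge and allow complex potentials. Functions on $\mathcal X^\Omega$ carry the inner product of the uniform probability measure. Let $\mathcal F_u$ be the space of functions of $x_u$. For a node or edge $S$, let $\Theta_S$ be the space of functions of $x_S$ with mean zero in each variable. Put
$$
\Theta=\mathbb C\oplus\bigoplus_S\Theta_S,\qquad\Theta^\circ=\bigoplus_{S\not\subset Z}\Theta_S.
$$
Let $\Phi(g)$ be the matrix (3) with $\Psi g$ in place of $\Psi$. With $C$ ranging over square matrices, put
$$
\mathcal K=\{TC\},\qquad\mathcal T=\Phi(\Theta)+\mathcal K=\Phi(\Theta^\circ)+\mathcal K.
$$
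For $v\in A\setminus Z$ and a state $a$, put
$$
Q=\mathbf 1[x_v=a],\qquad F(g)=\Phi(Qg),\qquad\mathcal N=\mathbb C+\sum_{u\sim v}\mathcal F_u.
$$
We call the rows with $x_v=a$ a *slice*.

**Lemma 3.** *For all large $q$, the following hold on a nonempty Zariski-open set of potentials defined over $\mathbb Q$.*

**(P1)** *The map $(g,C)\mapsto\Phi(g)+TC$, with $g\in\Theta^\circ$, is injective. The elements of $\mathcal T$ supported on the slice $x_v=a$ are exactly those of $F(\mathcal N)$.*

**(P2)** *$F$ is injective on $\mathcal N$. Suppose that $U\subset\mathcal N$ is a $q$-dimensional subspace containing $1$, and that $F(fg)\in F(\mathcal N)$ for all $f,g\in U$. Then $U=\mathcal F_u$ for a neighbor $u$ of $v$.*

**(P3)** *Let $h\in Z\setminus A$, and let $w\in\mathbb C^q$ have at least two nonzero entries. Let $\mathcal R_w$ consist of the matrices of the form $w(x_h)$ times a function of the other variables. Then*
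$$
\dim\{g\in\Theta^\circ:\Phi(g)\in\mathcal R_w+\mathcal K\}<q-1.
$$

Each property defines a constructible set over $\mathbb Q$, so it suffices to prove it on some Euclidean open set. We deduce each property from norm estimates at one choice of potentials. The estimates bound multilinear forms on finite-dimensional spaces, so they persist on a neighborhood with slightly larger errors. Asymptotic notation refers to $q\to\infty$ with the wedge fixed.

### B.2. Random signs

Let the node potentials be one, and let the entries of the edge potentials be independent uniform signs. For a node set $D$, put
$$
[f]_D=q^{-|\Omega|}\sum\Psi(x)\Psi(x^*)f(x,x^*),
$$
where the sum is over pairs $x,x^*$ that differ exactly on $D$. Note that $[f]_\varnothing$ is the mean of $f(x,x)$.

Let $D^*$ be a copy of $D$, and write $u^*=u$ for $u\notin D$. Let $\Gamma_D$ be the graph on $\Omega\cup D^*$ that has edges $uy$ and $u^*y^*$ for each edge $uy$ meeting $D$. A pair $(x,x^*)$ is a labeling of $\Gamma_D$, and $\Psi(x)\Psi(x^*)$ is the product of the signs on its edges.

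Fix two lists of nodes of $\Gamma_D$, with repetitions allowed. Let $j$ be their total length and let $L_1,L_2$ be their underlying sets. Put
$$
t=|(\partial D\cup L_1\cup L_2)\setminus(D\cup D^*)|.
$$
Let $s$ be the largest number of disjoint paths from $L_1$ to $L_2$ in $\Gamma_D$, counting single nodes as paths. The next lemma is a version of the graph matrix bound of [1].

**Lemma 4.** *Suppose that no node of $D$ is isolated. With probability tending to one, all functions $f_1$ and $f_2$ of the two lists satisfy*
$$
|[f_1f_2]_D|\le q^{(j-t-s)/2+0.01}\|f_1\|\|f_2\|.
$$
*In the norms, the entries of a list are treated as independent variables.*

*Proof.* In orthonormal bases the form has matrix $q^{j/2-|D|-t}M$, up to zero rows and columns. Here $M(x_{L_1},x_{L_2})$ is a sum of products of signs over labelings of the $b=2|D|+t$ relevant nodes. We must show that $\|M\|\le q^{(b-s)/2+0.01}$.

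For a uniformly random $I_u\subset\mathcal X$, we have $\mathbf 1[x_u\ne x_u^*]=4\Pr(x_u\in I_u,\ x_u^*\notin I_u)$. By convexity of Schatten norms we may, at the cost of a constant factor, confine $x_u$ and $x^*_u$ to fixed disjoint sets for each $u\in D$. Distinct edges of $\Gamma_D$ then use disjoint families of signs.

The moment $\mathbb E\operatorname{tr}(MM^{\mathsf T})^l$ counts cyclic sequences of $2l$ labelings that agree alternately on $L_2$ and $L_1$, and in which every sign occurs an even number of times. In such a sequence each node takes at most $l$ values.

Along one of the $s$ paths, with $i$ edges, the sequence traces a closed walk of length $2li$ on pairs (node, value). Each edge of this walk is repeated, so it visits at most $li+1$ pairs. In total at most $l(b-s)+s$ pairs occur, and the moment is $O(q^{l(b-s)+s})$. Markov's inequality with $l>50s$ completes the proof. ∎

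**Lemma 5.** *Let $D$ be nonempty.*

*(a) Let $\mu\in\{2,3\}$. In any graph, if every nonempty subset of $D$ has at least $\mu$ outside neighbors, then $t+s\ge\mu+\min(|L_1|,|L_2|,2)$.*

*(b) In a wedge, if $D\subset\Omega\setminus A$, $L_1\supset Z$ and $L_2\supset Z^*$, then $t+s\ge2|Z|+1$.*

*(c) In a wedge, if $D\subset\Omega\setminus A$, $L_1=Z\cup Z^*$ and $L_2$ consists of two nodes of $\Omega$, then $t+s\ge|Z|+3$.*

*Proof.* (a) Always $t\ge\mu$, and the case $t\ge\mu+2$ is clear.

Suppose $t=\mu$. Then both lists lie in $D\cup D^*\cup\partial D$, and every component of $D$ is adjacent to all of $\partial D$. This graph stays connected when any one node is removed. Indeed, every remaining node still reaches $\partial D$, and the rest of $\partial D$ is joined through an intact copy of $D$. Menger's theorem gives the claim.

Suppose $t=\mu+1$. Then the boundaries of any two components of $D$ intersect. So $D\cup D^*\cup\partial D$ is connected, and it misses at most one listed node. Hence $s\ge1$ when $|L_1|,|L_2|\ge2$.

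(b) We have $t\ge|Z|+\operatorname{ex}(D)$. Stop each of the $|Z|$ disjoint paths from $Z$ to $A$ at its first node outside $D$, and join it to its mirror image. This gives $s\ge|Z|$.

(c) Let $e$ be the number of nodes of $L_2$ outside $D\cup\partial D\cup Z$, so that $t=|Z|+\operatorname{ex}(D)+e$. Suppose that $\operatorname{ex}(D)+e+s\le2$. Then $e+s\le1$.

Let $X$ be a set of $s$ nodes separating $L_1$ from $L_2$. Some node of $L_2$ lies in $D\cup\partial D\cup Z$ but not in $X$. Its component $Y$ in $\Gamma_D-X$ avoids $Z\cup Z^*$. It meets $D$ or $D^*$, because a node of $\partial D$ has a neighbor in each. Applying (W1) to the part of $Y$ in that copy gives $|Y\cap\partial D|\ge3-s$.

Now choose a copy of $D$ that avoids $X$, and let $Y'\subset D$ correspond to the part of $Y$ in this copy. The set $Y'$ is a union of components of $D$. It avoids $Z$ and contains all neighbors in $D$ of $Y\cap\partial D$. Thus $\operatorname{ex}(D\setminus Y')\le\operatorname{ex}(D)-(3-s)<0$. This contradicts (W2) and $\operatorname{ex}(\varnothing)=0$. ∎

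Fix signs for which Lemma 4 holds in all the finitely many cases used below. Give matrices the entrywise inner product multiplied by $q^{-|\Omega|}$, and write $\|\cdot\|_F$ for the unnormalized Frobenius norm. A function of fewer than two nodes is regarded as a function of two distinct nodes when needed.

**(E1)** *Let $Q$ be $1$, or $\mathbf 1[x_v=a]$ with $v\in A\cup Z$. For $f,g\in\Theta$,*
$$
\langle Q\Phi g,\Phi f\rangle=\langle Qg,f\rangle+o(\|g\|\|f\|).
$$

The left side is $\sum_{D\subset J}[Qg(x)\bar f(x^*)]_D$. For nonempty $D$, Lemma 5(a) gives $t+s\ge5$. Either $j=4$, or $j=5$ and the indicator contributes its norm $q^{-1/2}$.

**(E2)** *We have $\|TC\|=(1+o(1))q^{-|Z|/2}\|C\|_F$. If $Q=\mathbf 1[x_v=a]$ with $v\in A\setminus Z$, then $\|QTC\|=o(\|TC\|)$. If $g\in\Theta^\circ$, then $\langle\Phi g,TC\rangle=o(\|g\|\|TC\|)$.*

A column $u(x_Z)$ of $C$ contributes $\sum_{D\subset\Omega\setminus A}[u(x_Z)\bar u(x_Z^*)]_D$ to $\|TC\|^2$. The first two claims therefore follow from Lemma 5(b). For the third,
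$$
\langle\Phi g,TC\rangle=\sum_{D\subset\Omega\setminus A}[g(x)\bar C(x_Z^*,x_Z)]_D.
$$
The term $D=\varnothing$ vanishes because $g$ is orthogonal to functions of $x_Z$. For the other terms, use Lemma 5(c) with $j=2|Z|+2$, noting that $C$ has norm $q^{-|Z|}\|C\|_F$ as a function.

**(E3)** *Let a matrix $O$ with $\|O\|_F\le1$ act on $x_h$, where $h\in Z\setminus A$. The form*
$$
\langle O\Phi g,\Phi f\rangle-\langle O(x_h,x_h)g,f\rangle
$$
*on $\Theta$ has Hilbert–Schmidt norm $O(q^{0.01})$. Hence it is $o(\|g\|\|f\|)$ for all $g$ in a subspace of codimension $o(q)$.*

This form is the sum of $[O(x^*_h,x_h)g(x)\bar f(x^*)]_D$ over nonempty $D\subset J\cup\{h\}$. Take $(h,h^*)$ as one list and the arguments of $g$ and $f$ as the other, so that $j=6$. Lemma 5(a) gives $t+s\ge4$, using $\mu=3$ if $h\notin D$ and, by (W2), $\mu=2$ if $h\in D$. As a function, $O$ has norm at most $1/q$.

### B.3. Proof of Lemma 3

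Given $v$ and $a$, call $g\in\Theta^\circ$ *reduced* if each component $g_S$ with $v\in S$ vanishes at $x_v=a$. A reduced $g$ satisfies $\|Qg\|\le q^{-1/2}\|g\|$. The component on an edge $vu$ can be made to vanish at $x_v=a$ by subtracting $Q\beta(x_u)$ for a suitable $\beta$ of mean zero. The component at $v$ can be treated by subtracting a multiple of $Q$.

*Proof of (P1).* By (E1) and (E2),
$$
\|\Phi g+TC\|^2=(1+o(1))\big(\|g\|^2+q^{-|Z|}\|C\|_F^2\big).\tag{6}
$$
This proves injectivity. Now let $\Phi g+TC$ be supported on the slice. After subtracting an element of $F(\mathcal N)$ and absorbing functions of $x_Z$ into $C$, we may assume that $g$ is reduced. By (E1) and (E2), the slice then carries only an $o(1)$ fraction of (6). So $g=0$ and $C=0$.

*Proof of (P3).* Scale $w$ to a Euclidean unit vector and let $a$ index an entry of largest modulus. Let $w'$ be $w$ with this entry set to zero, rescaled to a unit vector. Then
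$$
\max_b|w(b)w'(b)|\le2^{-1/2}.\tag{7}
$$
Let $Q=\mathbf 1[x_h=a]$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Since $h\in Z$, this projection commutes with all matrices acting on $x_h$.

For $g$ in the space under consideration, $\Pi\Phi g=w\otimes z$ for some $z$. Rescaling $g$ and reducing it at $(h,a)$ gives a reduced $g'\in\Theta^\circ$ with $(1-Q)\Pi\Phi g'=w'\otimes z$. By (E1) and (E2),
$$
\|\Phi g-w\otimes z\|=o(\|g\|),\qquad\|\Phi g'-w'\otimes z\|=o(\|g'\|).
$$
If $\|g\|=1$, it follows that $\|w\otimes z\|$ and $\|g'\|$ are $1+o(1)$. So $\langle O\Phi g,\Phi g'\rangle=1+o(1)$ for $O=w'w^*$.

If the space had dimension at least $q-1$, we could choose such a $g$ in the subspace given by (E3). Then (7) would bound the same inner product by $2^{-1/2}+o(1)$, a contradiction.

*Proof of (P2).* Set the potentials at $v$ to one and use random signs on $\Omega-v$, with the normalization of that graph. There, every nonempty subset of $J$ has at least two neighbors. Put
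$$
\mathcal E(f,f')=\langle Ff,Ff'\rangle-\langle f,f'\rangle.
$$
Divide the $j$ arguments of $f$ and $f'$ into two nonempty lists in any way. By Lemmas 4 and 5(a), the resulting form has norm
$$
O(q^{(j-3)/2+0.01}).\tag{8}
$$
With $j=2$, this shows that $F$ is nearly an isometry on $\mathcal N$. For $f,f'\in\mathcal N$ and a neighbor $u$, we also have
$$
\sum_b\mathcal E(\mathbf 1[x_u=b]f,\ \mathbf 1[x_u=b]f')=O(q^{-0.49})\|f\|\|f'\|,\tag{9}
$$
because the left side is the part of $\mathcal E(f,f')$ that comes from sets $D$ avoiding $u$.

Let $f^1,\dots,f^{q-1}$ be an orthonormal basis of the mean-zero part of $U$, with components $f^i_u\in\Theta_u$. Put $\rho_u=\sum_i\|f_u^i\|^2$. Give the name $1$ to a neighbor with the largest $\rho_u$, so that $\rho_1$ is of order $q$. Put $\rho=\sum_{u\ne1}\rho_u$. It suffices to prove that $\rho=0$.

Let
$$
g^{ij}=\sum_{u\ne y}f^i_uf^j_y,\qquad\Sigma=\sum_{i,j}\|Fg^{ij}\|^2.
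$$
The function $g^{ij}$ is orthogonal to $\mathcal N$, and $Fg^{ij}\in F(\mathcal N)$ by hypothesis. For an orthonormal basis $(e_l)$ of $\mathcal N$, therefore,
$$
\Sigma\le2\sum_{i,j,l}|\mathcal E(g^{ij},e_l)|^2=O(q^{0.02}\rho).\tag{10}
$$
For the last step, note that each product $f^i_uf^j_y$ has a factor at a node other than $1$. Apply (8) with three arguments, placing that factor alone in its list.

Now expand $\Sigma$ directly. Let $\Pi_{uu'}=\sum_if^i_u\otimes\bar f^i_{u'}$ be the blocks of the projection onto the span of the $f^i$. Then
$$
\Sigma=\sum_{i,j}\|g^{ij}\|^2+\sum_{u\ne y,\ u'\ne y'}\mathcal E[\Pi_{uu'},\Pi_{yy'}],\tag{11}
$$
where the brackets denote $\mathcal E$ with its arguments grouped as $(u,u')$ and $(y,y')$. The first sum is at least $2\rho_1\rho$, since its cross terms are traces of products of two Gram matrices.

The blocks of a projection satisfy $\|\Pi_{uu'}\|^2\le\min(\rho_u,\rho_{u'})$ in Hilbert–Schmidt norm. By (8), a term of (11) without $\Pi_{11}$ is $O(q^{0.51}\rho)$. A term with $\Pi_{11}$ has the form $\mathcal E[\Pi_{11},\Pi_{yy'}]$ with $y,y'\ne1$, and is $O(q^{1.01}\sqrt\rho)$. Comparing with (10) gives $\rho=O(q^{0.02})$.

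We can now improve the bound on the terms with $\Pi_{11}$. Write $\Pi_{11}=\mathrm{Id}-\Pi'$ on $\mathcal F_1$. Then $0\preceq\Pi'\preceq\mathrm{Id}$ and $\operatorname{tr}\Pi'=\rho+1$, so $\|\Pi'\|=O(q^{0.01})$. Also
$$
\|\Pi_{yy'}\|\le\sum_j\|f^j_y\|\|f^j_{y'}\|\le\rho.
$$
Thus $\Pi'$ contributes $O(q^{0.52}\rho)$ by (8). The identity has kernel $q\mathbf 1[x_1=x_1^*]$, so it contributes $O(q^{0.51}\rho)$ by (9). Now (10) and (11) give $q\rho=O(q^{0.52}\rho)$. Hence $\rho=0$ for large $q$. ∎

## Appendix C. Proof of Theorem 2

Take $q$ large enough that Lemma 3 holds for all wedges with at most $2m_0$ nodes. Call two wedges on $A$ *twins* if the potentials of each have algebraically independent entries and $\mathcal S=\mathcal S'$. Then $T=T'C$ for an invertible matrix $C$. Primes refer to the second wedge.

### C.1. Twins have the same local geometry

Let $\mathcal V$ be the Zariski closure of the matrices $T(\psi)C_0$, over all potentials $\psi$ and square matrices $C_0$. Define $\mathcal V'$ likewise. If $C_0$ is generic over all the given entries, then $TC_0=T'CC_0$ is a generic point over $\mathbb Q$ of both varieties. So $\mathcal V=\mathcal V'$. This variety is smooth at $TC_0$ and hence, by invariance, at $T$.

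The map $(g,C_0)\mapsto\Phi(e^g)C_0$, with $g\in\Theta^\circ$, has dense image in $\mathcal V$. By (P1) it is an immersion at $(0,\mathrm{Id})$, so it is a chart of $\mathcal V$ near $T$. The same holds for the second wedge. In particular,
$$
\mathcal T=\mathcal T'C.\tag{12}
$$

By (P1), $\Phi$ is injective on $\Theta$, and $\Phi(g)\in\mathcal K$ only if $g$ is a function of $x_Z$. So a node $y\in A$ lies in $Z$ exactly when multiplication by $\mathcal F_y$ preserves $\mathcal S$. Hence
$$
A\cap Z=A\cap Z'.\tag{13}
$$

### C.2. Revealing a neighborhood

**Lemma 6.** *Let $\Omega,\Omega'$ be twins and let $v\in A$. Suppose that in $\Omega$ the ball $B_2(v)$ avoids $Z$, and that $\operatorname{ex}(D)\ge3$ whenever $D\subset\Omega\setminus A$ meets this ball. Then there is a bijection between the neighborhoods $N$ and $N'$ of $v$ that is the identity on $N\cap A=N'\cap A$. After identifying $N$ with $N'$ and permuting the states of the nodes of $N\setminus A$ in $\Omega'$, the two graphs are twins on $A\cup N$.*

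*Proof.* By (13), $v\notin Z'$. Fix a state $a$, and put $F(g)=\Phi(Qg)$ and $F'(g)=\Phi'(Qg)C$.

*Step 1: matching the neighbors.* Consider the points of $\mathcal V$ near $T$ that agree with $T$ outside the slice $x_v=a$. By (P1) and the implicit function theorem, they lie in a manifold of dimension $\dim\mathcal N$. They include the matrices whose slice is $F(e^f)$ with $f\in\mathcal N$ small, and these form a manifold of the same dimension. So there are no others.

The same description holds for $\Omega'$. We obtain a local biholomorphism $\phi:\mathcal N'\to\mathcal N$ with
$$
\phi(0)=0,\qquad F'(e^f)=F(e^{\phi(f)}),\qquad d\phi(1)=1.
$$

Let $u'\in N'$ and $g\in\mathcal F_{u'}$. The curve $t\mapsto F'(e^f(1+tg))$ has second derivative zero. Writing this derivative through $\phi$ gives
$$
F\big(e^{\phi(f)}(d\phi_f\,g)^2\big)\in F(e^{\phi(f)}\mathcal N).
$$
Property (P2) holds for all nearby potentials. By polarization, $d\phi_f(\mathcal F_{u'})=\mathcal F_u$ for some $u\in N$. By continuity, $u$ does not depend on $f$. This gives a bijection $u\leftrightarrow u'$.

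Modulo constants, $\phi$ is therefore the sum of its restrictions $\mathcal F_{u'}\to\mathcal F_u$. For $f\in\mathcal F_{u'}$, the function $e^{\phi(f)}=F^{-1}F'(e^f)$ is linear in $e^f$. So there are linear isomorphisms $\Lambda_u:\mathcal F_u\to\mathcal F_{u'}$, with $\Lambda_u1=1$, such that $F(\prod\alpha_u)$ is proportional to $F'(\prod\Lambda_u\alpha_u)$ for all $\alpha_u\in\mathcal F_u$ near $1$.

Both expressions are linear and injective in each $\alpha_u$ separately. The factor of proportionality is therefore constant, and it equals one at $\alpha=1$. Thus, for all $\alpha_u$,
$$
F\Big(\prod_{u\in N}\alpha_u\Big)=F'\Big(\prod_{u\in N}\Lambda_u\alpha_u\Big).\tag{14}
$$

*Step 2: splitting $v$.* Fix $x_v=a$, absorb the resulting factors into the node potentials of the neighbors, and delete $v$. Attach a new leaf $v_u$ to each $u\in N$ and add it to $A$. Give the edge $v_uu$ a matrix $M_u$ of fresh algebraically independent entries, and give the leaf a fresh node potential. Do the same in $\Omega'$, attaching $v_u$ to $u'$ with the matrix $M_u'=M_u\Lambda_u^{\mathsf T}$.

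Boundaries do not shrink, so the new graphs $\widehat\Omega,\widehat\Omega'$ are wedges. By (14) they are twins. In the formulas below, the leaf potentials are absorbed into $M_u$ and $M'_u$. A matrix acting on $x_{v_u}$ sends $\widehat T'$ to $\widehat\Phi'(f)$ for a function $f(x_{v_u},x_{u'})$.

Suppose that $u\in A$. On $\widehat T$, multiplication by $\alpha(x_u)$ agrees with the action of $M_u\operatorname{diag}(\alpha)M_u^{-1}$ on $x_{v_u}$. Both are row operations, so they also agree on $\widehat T'$. Injectivity of $\widehat\Phi'$ forces $u'=u$, and shows that $\Lambda_u$ commutes with diagonal matrices. Since $\Lambda_u1=1$, it is the identity. The same argument applies if $u'\in A$.

*Step 3: matching hidden states.* Now let $u,u'\notin A$. Delete $v_u$ from $\widehat\Omega$ and add $u$ to $Z$. The result $\Omega_1$ is a wedge. Indeed, $u$ has no neighbor in $Z$. A set $D$ that contains neither $u$ nor a neighbor of $u$ keeps its excess. Any other $D$ meets $B_2(v)$, so it starts with excess at least three, and it loses at most two.

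We have $\widehat T=M_uT_1$, where $M_u$ acts on $x_u$. Let $\mathcal T_0$ be the span of $\widehat{\mathcal K}$ and the images of $\widehat T$ under matrices acting on $x_{v_u}$. Then
$$
\widehat{\mathcal T}=M_u\Phi_1(\Theta_1^\circ)+\mathcal T_0,\qquad\mathcal T_0\subset M_u\mathcal K_1.\tag{15}
$$

By (W1) or (W2), $u'$ has a neighbor $y\ne v$ in $\Omega'$. Fix a state $b$, and consider the functions $\mathbf 1[x_{u'}=b]\beta(x_y)$ with $\beta$ of mean zero. By (12) for the split wedges, they give elements of $\widehat{\mathcal T}$. Each such element is $M_u'(x_{v_u},b)$ times a function of the other variables.

These elements span $q-1$ dimensions modulo $\mathcal T_0$. This follows from (P1) for $\widehat\Omega'$, because a nonzero $\beta$ gives a nonzero component on the edge $u'y$. By (15), the space in (P3) for $\Omega_1$, with $h=u$ and $w=M_u^{-1}M'_u(\cdot,b)$, has dimension at least $q-1$.

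Hence $w$ has a single nonzero entry. But $w$ is row $b$ of $\Lambda_u$, and $\Lambda_u1=1$. So $\Lambda_u$ is a permutation matrix.

*Step 4: the matching does not depend on $a$.* Let $T_a$ be the slice $x_v=a$ of the matrix (3) with $A\cup N$ in place of $A$. Define $T_a'$ likewise. We have shown that $\pi_aT_a=T_a'C$ for a matching $\pi_a$ of nodes and states that is the identity on $A$.

The slices $T_a$ and $T_1$ differ by a product of single-node factors on $N$, and similarly for $T'_a$ and $T'_1$. So $\pi=\pi_1^{-1}\pi_a$ changes $T_a$ only by a product of single-node factors. This is a polynomial condition with rational coefficients. By algebraic independence, it holds for all potentials on $\Omega-v$ for which $T_a$ has no zero entry.

Let $y,z\in(A\cup N\cup Z)\setminus\{v\}$ be joined by a path whose interior avoids $A\cup N\cup Z$. Put identity matrices on all but one edge of this path, and set all potentials off the path to one. Then $T_a$ can be made any positive function of $(x_y,x_z)$. Consequently, if $\pi$ fixes $y$ and its states, it also fixes $z$ and its states.

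The nodes of $A\cup Z$ are fixed. By (W1), every node of $N\setminus A$ is connected to one of them in $\Omega-v$. So $\pi$ is the identity, and one matching works for all slices. Enlarging $A$ preserves (W1) and (W2), which completes the proof. ∎

### C.3. Completion of the proof

We first reduce to connected wedges. Every component of a wedge meets $A$, by (W2), and $\mathcal S$ is the tensor product of the subspaces of the components.

We claim that the subspace of a connected wedge with algebraically independent potentials does not factor further. Suppose that $\mathcal S=\mathcal S_1\otimes\mathcal S_2$ for a partition of $A$ into nonempty sets $A_1,A_2$. Let $Y_1$ be a minimum separator between $A_1$ and $A_2\cup Z$, and define $Y_2$ symmetrically. The disjoint-path observation of Section 3 gives $\dim\mathcal S_i\ge q^{|Y_i|}$. So $|Y_1|+|Y_2|\le|Z|$.

The set $Y_1\cup Y_2$ separates $A$ from $Z$, so $Z$ is the disjoint union of $Y_1$ and $Y_2$. Every component of $\Omega-Z$ meets $A$. One that meets $A_1$ avoids $A_2$ and has no neighbor in $Y_2$, and symmetrically. Since $Z$ spans no edge, $\Omega$ is disconnected. This proves the claim.

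A subspace factors across a partition exactly when its dimension equals the product of the dimensions of its supports on the two sides. This product is always an upper bound, and all three dimensions multiply under tensor products. So $\mathcal S$ factors across a partition of $A$ exactly when no component meets both parts. Thus $\mathcal S$ determines the partition of $A$ into components, and the subspace of each. Keeping only the components of $v$, we may assume that $\Omega$ and $\Omega'$ are twins.

Apply Lemma 6 to the nodes of $B_{2\delta}(v)$ in $\Omega$, in order of their distance from $v$. Each belongs to the current set $A$ when its turn comes. The hypotheses hold because $\Omega$ encloses $v$. This matches the two views node by node and edge by edge. By (13), the matched nodes avoid $Z'$.

Finally, let $u\in B_{2\delta}(v)$. All its neighbors now lie in $A$. The vector $T\mathbf 1\in\mathcal S=\mathcal S'$ has no zero entries. It equals $\psi_u(x_u)\prod_{y\sim u}\psi_{uy}(x_u,x_y)$ times a function that does not involve $x_u$, and it has the same form with $\psi'$ in place of $\psi$. Its cross ratios in $(x_u,x_y)$ are therefore those of both $\psi_{uy}$ and $\psi'_{uy}$. So the edge signatures agree. ∎

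## References

1. Ahn, K., Medarametla, D. and Potechin, A. Graph matrices: norm bounds and applications. arXiv:1604.03423.
2. Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**.
3. Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: efficient methods and guarantees. *Ann. Statist.* **41**, 401–435.
4. Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.
5. Bresler, G., Koehler, F., Moitra, A. and Mossel, E. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.
6. Bresler, G., Mossel, E. and Sly, A. Reconstruction of Markov random fields from samples: some easy observations and algorithms. arXiv:0712.1402.
7. Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**.
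8. Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *J. Eur. Math. Soc.* **25**.
9. Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* **40**.
10. Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.* **137**.
11. Choi, M. J., Tan, V. Y. F., Anandkumar, A. and Willsky, A. S. (2011). Learning latent tree graphical models. *J. Mach. Learn. Res.* **12**.
12. Curtis, E. B., Ingerman, D. and Morrow, J. A. (1998). Circular planar graphs and resistor networks. *Linear Algebra Appl.* **283**.
13. Erdős, P. L., Steel, M. A., Székely, L. A. and Warnow, T. J. (1999). A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* **14**.
14. Eriksson, N. (2005). Tree construction using singular value decomposition. In *Algebraic Statistics for Computational Biology.* Cambridge Univ. Press.
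15. Gu, Y. Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.
16. Hayden, P., Nezami, S., Qi, X.-L., Thomas, N., Walter, M. and Yang, Z. (2016). Holographic duality from random tensor networks. *J. High Energy Phys.* **2016**(11).
17. Moitra, A., Mossel, E. and Sandon, C. Learning to sample from censored Markov random fields. arXiv:2101.06178.
18. Montúfar, G. and Morton, J. Dimension of marginals of Kronecker product models. arXiv:1511.03570.
19. Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* **16**.
20. Pérez-García, D., Verstraete, F., Cirac, J. I. and Wolf, M. M. (2008). PEPS as unique ground states of local Hamiltonians. *Quantum Inf. Comput.* **8**.
21. Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51**.
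22. Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* **19**, 1920–1937.
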